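# High-Degree Relaxations Do Not Tighten the Convex Upper Bound on the Likelihood of a Finite Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mezuman and Weiss bound the likelihood of the best mixture of $K$ out of $M$ models by dropping the constraint on the number of components. Their bound is asymptotically tight, but it makes no use of $K$. How much can a stronger relaxation gain on a finite sample?

We show that in the worst case the sum-of-squares hierarchy gains essentially nothing, even on correctly specified IID data. If no model exceeds $K$ times the true density, the convex bound on $N$ points overshoots the optimal normalized log likelihood by at most about $\sqrt{2K\log M/N}$. For $K\log M\ll N\le K^{2-\delta}$ we construct polynomially many models for which every level of the hierarchy up to degree $K^{2-\delta}/N$ overshoots by this same amount, including the constant. The true density is meanwhile within $O(K\log M/N)$ of optimal. Nearly the same lower bound holds for samples from a single standard Gaussian in a fixed dimension, when the models are a full grid of Gaussians. Both results are unconditional.

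## I. Introduction

Finite mixtures are usually fitted by local search, which does not tell us how much likelihood remains to be gained. Mezuman and Weiss [1] proposed a way to measure this. They require the $K$ components to come from a discrete set of $M$ models and compare the fitted mixture with the best mixture of all $M$ models. The latter can be found by convex optimization [2], [3]. If the data come from a $K$-component mixture in the set, the resulting bound becomes tight as the number of points grows.

Mezuman and Weiss liken their bound to the linear programming relaxation in discrete optimization. There, a loose relaxation can be tightened by climbing a hierarchy, and the strongest standard hierarchy is sum-of-squares (SoS) [4], [5]. For mixtures there appears to be much to gain. The best $K$-component mixture beats the true density by only about $K\log M/N$ per point, while the convex bound can exceed it by the square root of this quantity. Can the hierarchy remove the square root?

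Earlier work does not answer this question. Maximizing a mixture likelihood is NP-hard [6], but on adversarial datasets. Dalalyan and Sebbar [7] obtain a square-root rate for the convex estimator with bounded densities, and a fast rate under an additional compatibility condition. Diakonikolas et al. [8] prove SoS lower bounds for telling a Gaussian from a mixture, in a dimension that grows with the sample size. For sparse linear problems, there is evidence of a barrier at $K^2$ samples from low-degree polynomials [9], [10] and from a basic semidefinite relaxation [10]. We know of no earlier lower bound for SoS certificates of the mixture likelihood on IID data in a fixed dimension, or of one that matches the bound of [1].

In this paper we show that the square root cannot be removed. We arrange for low-degree reasoning to believe that the data can be covered by a few sets whose total probability is less than one. Such a cover would give a mixture that beats the true density at every data point. We first do this with uniform distributions on boxes, where the lower bound matches the convex bound to first order, and then with Gaussians.

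## II. Problem Formulation

We are given densities $\Theta=\{p_m\}_{m=1}^M$ and IID samples $x_1,\dots,x_N$ from a density $p$. For a probability vector $\pi$ write $p_\pi=\sum_m\pi_mp_m$ and
$$LL(\pi)=\frac1N\sum_i\log p_\pi(x_i),\qquad LL(p)=\frac1N\sum_i\log p(x_i).$$
The constrained optimum and the bound of [1] are
$$MLE=\max_{\|\pi\|_0\le K}LL(\pi),\qquad UB=\max_\pi LL(\pi).$$
In the *generative setting*, $p$ is a mixture of at most $K$ members of $\Theta$, so $MLE\ge LL(p)$.

"With high probability" means with probability tending to one as $K\to\infty$. A quantity is *negligible* if it is $O(K^{-a})$ for every fixed $a$.

## III. Stronger Upper Bounds

Let $v\in(0,\infty)^N$. A $K$-component mixture with density at least $v_i$ at each $x_i$ exists exactly when the following system in $(\pi,s)$ has a solution:
$$
\begin{gathered}
s_m^2=s_m,\qquad \pi_ms_m=\pi_m,\qquad \sum_m\pi_m=1,\\
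\pi_m\ge0,\qquad \sum_ms_m\le K,\qquad \sum_m\pi_mp_m(x_i)\ge v_i .
\end{gathered}\tag{1}
$$

**Definition:** A *pseudo-mixture of degree* $D\ge2$ for $v$ is a linear functional $\tilde E$ on polynomials in $(\pi,s)$ of degree at most $D$ such that:

- $\tilde E[1]=1$;
- $\tilde E[\phi f]=0$ whenever $\phi=0$ is an equality of (1) and $\deg(\phi f)\le D$;
- $\tilde E[\phi_1\cdots\phi_jf^2]\ge0$ whenever $\phi_1\ge0,\dots,\phi_j\ge0$ are inequalities of (1), $j\ge0$, and $j+2\deg f\le D$.

This is the usual pseudo-expectation for (1). If one exists, no SoS proof of degree $D$ refutes (1).

**Definition:** $UB_D$ is the supremum of $\frac1N\sum_i\log v_i$ over all $v$ that have a pseudo-mixture of degree $D$.

A proof that $MLE<b$ must exclude every $v$ whose average logarithm is at least $b$. Our definition lets each $v$ be excluded by its own proof of degree $D$. The relaxation thus handles the logarithm for free, which only strengthens a lower bound on $UB_D$.

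The next three observations use standard arguments.

**Observation 1:** $MLE\le UB_D\le UB$.

**Proof:** Evaluation at a solution of (1) is a pseudo-mixture. Conversely, $\tilde E[\pi]$ is a probability vector whose mixture density at $x_i$ is at least $v_i$. ∎

**Observation 2:** With probability at least $1-e^{-K}$,
$$MLE-LL(p)\le \frac KN\big(\log M+\log(N+1)+2\big).$$

**Proof:** Round the entries of each $K$-sparse $\pi$ up to multiples of $1/N$. This cannot lower the likelihood. It gives at most $(M(N+1))^K$ vectors $\pi'$, each with sum at most $1+K/N$. For each of them, $\prod_ip_{\pi'}(x_i)/p(x_i)$ has expectation at most $e^K$. Apply Markov's inequality and a union bound. ∎

**Observation 3:** If $p_m\le Kp$ for all $m$, then with probability at least $1-1/K$,
$$UB-LL(p)\le\sqrt{\frac{2K\log(KM)}N}+\frac{K\log(KM)}N .$$

**Proof:** Since $\log z\le z-1$, the left side is at most $\max_m\frac1N\sum_ip_m(x_i)/p(x_i)-1$. Each ratio lies in $[0,K]$ and has mean one and variance at most $K$. Apply Bernstein's inequality and a union bound. ∎

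### A. Looseness of the Upper Bounds

Our first theorem says that Observation 3 cannot be improved to first order by replacing $UB$ with $UB_D$.

**Theorem 1:** For every $\delta\in(0,1)$ there is a constant $C_0$ with the following property. Suppose that
$$M\ge K^{C_0},\qquad N\ge C_0K\log M,\qquad 2\le D\le K^{2-\delta}/N,$$
and put $g=\sqrt{2K\log M/N}$. There is a set $\Theta$ of at most $M$ uniform distributions on boxes, and a $p\in\Theta$ with $p_m\le Kp$ for all $m$, such that with high probability
$$(1-\delta)g\le UB_D-MLE\le UB-MLE\le(1+\delta)g,$$
while $MLE-LL(p)\le g^2$.

The boxes in Theorem 1 are specially chosen and lie in high dimension. The second theorem needs neither feature. As in the synthetic experiments of [1], its models come from enumerating Gaussian parameters on a grid.

**Theorem 2:** For every $\delta\in(0,1)$ there is a $d_0$ such that the following holds for each fixed $d\ge d_0$. Let $p=\mathcal N(0,I_d)$. Let $\Theta$ consist of the $K^{O(1)}$ Gaussians on $\mathbb R^d$ whose mean and inverse covariance have all entries in $K^{-100}\mathbb Z\cap[-K^{100},K^{100}]$. If $N\ge K$ and $2\le D\le K^{2-\delta}/N$, then with high probability
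$$MLE-LL(p)=O\!\left(\frac{K\log K}N\right),\qquad UB_D-LL(p)\ge K^{-\delta}\sqrt{\frac KN}.$$

Both theorems are proved in Section V. They have the following consequences.

- In the range of Theorem 1, consider all generative problems with $p_m\le Kp$. The worst-case overshoot is $(1\pm\delta)g$ for the convex bound and for every level up to $K^{2-\delta}/N$. The ratio $K$ is a natural scale, since it is attained by $K$ disjoint components of equal weight.
- The loss is polynomial. With $N=K^{3/2}$ in Theorem 2, the true Gaussian is within $O(K^{-1/2}\log K)$ of optimal, but degree $K^{0.49}$ cannot certify a distance below $K^{-0.26}$.
- In both theorems the truth is a single member of $\Theta$, and it may be given to the algorithm. The difficulty is entirely one of certification.

## IV. Obtaining a Pseudo-Mixture

Fix $r\ge2$. Take $r$ partitions of the sample space that are independent under $p$, each into $n$ parts of probability $1/n$. We call the $rn$ parts *slabs* and subsets of a slab its *pieces*. For a slab $u$, let $\ell(u)\in\{1,\dots,r\}$ be its partition and let $I_u=\{i:x_i\in u\}$. For a set $W$ of slabs, let $I(W)=\bigcup_{u\in W}I_u$.

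We would like to pick one piece from each slab so that each data point is covered exactly once. We show that this appears possible at low degree under two conditions. The first is that small sets of slabs share few points.

**Lemma 1:** Fix $\beta>0$ and let $\tau=2r\lceil4/\beta\rceil$ and $L=2rD$. If $ND\le n^{2-\beta}$, then with probability tending to one as $n\to\infty$,
$$\sum_{u\in W}|I_u|-|I(W)|\le\frac\tau2|W|\qquad\text{whenever }|W|\le6L.\tag{2}$$

**Proof:** Let $b=\lceil4/\beta\rceil$ and $|W|=k\le12rD$. A point lies in two or more slabs of $W$ with probability at most $k^2/n^2$. So there are at least $bk$ such points with probability at most
$$\binom N{bk}\Big(\frac{k^2}{n^2}\Big)^{bk}\le(12er\,n^{-\beta})^{bk}.$$
Multiplying by $(rn)^k$ and summing over $k\ge1$ gives $o(1)$. Each such point contributes less than $r$ to the left side of (2), and other points contribute nothing. ∎

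The second condition concerns one slab at a time.

**Definition:** A family of pieces of $u$ is *$t$-fair* if there is a random piece $S$, taking finitely many values in the family, for which any $t$ or fewer of the events $\{x_i\in S\}$, $i\in I_u$, are independent and have probability $1/r$ each. The data are held fixed, and the distribution of $S$ may depend on them.

**Lemma 2:** Suppose that (2) holds and every slab has a $2\tau$-fair family. Then every set $W$ of at most $L$ slabs has a *local distribution* of pieces $(S_u)_{u\in W}$ from these families such that:

(a) the local distributions are consistent under taking marginals;

(b) if $W$ contains the $r$ slabs through $x_i$, then almost surely $x_i$ lies in exactly one $S_u$;

(c) if each of the functions $f_1,f_2,\dots$ depends on at most $L/2$ pieces, then the matrix of local expectations $E[f_jf_k]$ is positive semidefinite.

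This lemma follows the lower bounds for constraint satisfaction in [11], [12] and especially Kothari, Mori, O'Donnell and Witmer [13]. The product-form local distributions and the use of closed sets come from those papers. The degree bound in [13] loses a factor of the constraint arity, which here is about $N/n$. We give a direct proof without this loss, based on closed sets being stable under intersection, as in Hrushovski's predimension construction [14].

**Proof:** Draw $S_u$ from the fair distribution of $u$. For $i\in I_u$, put $\omega_i=\ell(u)$ if $x_i\in S_u$. Otherwise choose $\omega_i$ independently and uniformly among the other $r-1$ values. Let $\mu_u$ be the law of $(S_u,\omega_{I_u})$. Under $\mu_u$, any $2\tau$ or fewer of the $\omega_i$ are independent and uniform.

Regard each slab $u$ as a coordinate with value $S_u$, and each point $i$ as a coordinate with value $\omega_i$. A set $A$ of coordinates is *admissible* if it has at most $6L$ slabs and contains $I_u$ whenever it contains $u$. Writing $N_A$ for the number of points in $A$, define a cost and a weight by
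$$c(A)=N_A+\sum_{u\in A}(\tau-|I_u|),\qquad \nu_A=r^{-N_A}\prod_{u\in A}r^{|I_u|}\mu_u(S_u,\omega_{I_u}).$$
By (2), $c(A)$ is at least $\tau/2$ times the number of slabs in $A$, and it is positive if $A\ne\emptyset$. In particular, an admissible set of cost at most $\tau L$ has at most $2L$ slabs.

Call an admissible $A$ *closed* if $c(A)\le\tau L$ and every admissible proper superset has strictly larger cost. The empty set is closed. Every set $W$ of at most $L$ slabs lies in a closed set. Indeed, $c(W\cup I(W))\le\tau L$, so we may take an inclusion-maximal set among its admissible supersets of least cost.

*Step 1: the intersection of two closed sets is closed.* Let $A$ be closed and let $C$ be admissible with $c(C)\le\tau L$. Then $A\cup C$ is admissible and
$$c(A\cap C)=c(C)+c(A)-c(A\cup C)\le c(C),\tag{3}$$
with equality only if $C\subseteq A$. For closed $A,B$ this gives $c(A\cap B)\le\tau L$. Suppose $C\supseteq A\cap B$ is admissible with $c(C)\le c(A\cap B)$. Applying (3) twice gives
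$$c(A\cap B)=c(A\cap B\cap C)\le c(B\cap C)\le c(C).$$
Equality holds throughout, so $C\subseteq B$ and then $C\subseteq A$.

*Step 2: if $A,B$ are closed and $C\supseteq A\cup B$ is admissible, the marginal of $\nu_C$ on $A\cup B$ is $\nu_{A\cup B}$.* Let $W$ be the set of slabs of $C$ outside $A\cup B$. We use induction on $|W|$. If $W$ is empty, the extra coordinates are independent uniform values and the claim is clear.

Otherwise, let $d_i$ be the number of slabs of $W$ that contain $x_i$. The inequality $c(A\cup W\cup I(W))>c(A)$ reads
$$\sum_{i\in A}d_i+\sum_{i\notin A}(d_i-1)_+<\tau|W|,$$
and the same holds for $B$. Call $i$ *shared* if $i\in A\cup B$ or $d_i\ge2$. Adding the two inequalities gives $\sum_{i\text{ shared}}d_i<2\tau|W|$. Hence some $u\in W$ has $j<2\tau$ shared points.

The other points of $u$ lie in no other slab of $C$. Summing $\mu_u$ over their values and over $S_u$ gives $r^{-j}$. This turns $\nu_C$ into $\nu_{C'}$, where $C'$ is $C$ without $u$ and its unshared points. The induction hypothesis applies to $C'$.

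*Step 3: the local distributions.* Step 2 with $A=B=\emptyset$ shows that each $\nu_C$ is a probability distribution. Define the local distribution of $W$ as the marginal of $\nu_A$ for a closed $A\supseteq W$. The choice of $A$ does not matter, because $\nu_A$ and $\nu_B$ are both marginals of $\nu_{A\cup B}$. This proves (a). For $u\in A$ and $i\in I_u$, almost surely $x_i\in S_u$ exactly when $\omega_i=\ell(u)$. This proves (b).

*Step 4: positivity.* For closed $A$, let $\mathcal H_A$ consist of the functions of the coordinates in $A$ that are orthogonal under $\nu_A$ to every function of a closed proper subset of $A$. By orthogonal projection and induction, every function of a closed set $A'$ is a sum of members of the spaces $\mathcal H_A$ with $A\subseteq A'$ closed.

Let $f\in\mathcal H_A$ and $f'\in\mathcal H_B$ with $A\ne B$, say $A\not\subseteq B$. The weight $\nu_{A\cup B}$ is a function of $A$ times a function of $B$. So the conditional expectation of $f'$ given the coordinates in $A$ depends only on $A\cap B$. By Step 1 this is a closed proper subset of $A$, and therefore $E_{\nu_{A\cup B}}[ff']=0$.

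Now choose a closed $A_j$ containing the slabs on which $f_j$ depends, and decompose $f_j=\sum_{A\subseteq A_j}f_{j,A}$ with $f_{j,A}\in\mathcal H_A$. Put $f_{j,A}=0$ for other $A$. If $C$ is a closed set containing the slabs of both $f_j$ and $f_k$, then $A_j\cup A_k\cup C$ is admissible. Step 2 then shows that the local expectation of $f_jf_k$ can be computed under $\nu_{A_j\cup A_k}$. By Step 2 again and the orthogonality just proved,
$$E[f_jf_k]=\sum_{A,B}E_{\nu_{A\cup B}}[f_{j,A}f_{k,B}]=\sum_AE_{\nu_A}[f_{j,A}f_{k,A}].$$
This is a sum of Gram matrices, which proves (c). ∎

We now convert the apparent cover into likelihood.

**Lemma 3:** Assume the hypotheses of Lemma 2 with $L=2rD$. Suppose each piece $S$ in the family of each slab $u$ has a mixture $h_{u,S}$ of at most $K/(rn)$ models from $\Theta$ with
$$h_{u,S}(x_i)\ge\Gamma\,rn\,p(x_i)\qquad\text{for all }x_i\in S.$$
Suppose also that no model is used by two different slabs. Then $UB_D\ge LL(p)+\log\Gamma$.

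**Proof:** Let $v_i=\Gamma p(x_i)$. Let $\pi_m$ be the weight of model $m$ in $\frac1{rn}\sum_uh_{u,S_u}$, and let $s_m$ indicate that $\pi_m>0$. Each of these variables is a function of at most one piece. Define $\tilde E$ on monomials by local expectation and extend linearly. By (a), it agrees with the local expectation on any polynomial involving at most $L$ slabs.

Each equality of (1) is a sum of polynomials that involve at most one slab and vanish for every choice of its piece. This gives the condition on equalities.

Each inequality of (1) is a sum of polynomials that involve at most $r$ slabs and are almost surely nonnegative. For $K-\sum_ms_m$, allot $K/(rn)$ to each slab. For $\sum_m\pi_mp_m(x_i)-v_i$, the $r$ slabs through $x_i$ contribute at least $v_i$ by (b), and the remaining terms are nonnegative.

It therefore suffices to show $\tilde E[\chi f^2]\ge0$ when $\chi$ is a product of $j$ such summands and $j+2\deg f\le D$. Write $f$ as a sum of monomial terms $f_k$. Each $\sqrt{\chi_+}\,f_k$ depends on at most $rj+\deg f\le L/2$ pieces, so (c) applies. ∎

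## V. Examples

In both examples each piece occupies about a fraction $1/(r(1+\gamma))$ of its slab. Sampling fluctuations nevertheless make the family fair, and Lemma 3 turns the discrepancy into a gain of about $\gamma$.

To verify fairness we combine separation with hypercontractivity, following Austrin and Håstad [15]. The *pattern* of a piece $S$ of $u$ is $(\mathbf 1[x_i\in S])_{i\in I_u}$. Let $Q$ be the law of independent Bernoulli$(1/r)$ bits indexed by $I_u$.

**Observation 4:** If a nonempty family is not $t$-fair, there is a polynomial $f$ of degree at most $t$ with $E_Qf=0$ that is positive on the pattern of every piece.

**Proof:** Map a pattern $b$ to the vector $(\prod_{i\in T}b_i-r^{-|T|})_{1\le|T|\le t}$. Fairness says that the origin is in the convex hull of these finitely many vectors. If it is not, a strictly separating hyperplane gives $f$. ∎

We use two moment inequalities:
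$$E_Qf^4\le(9r)^{\deg f}(E_Qf^2)^2,\qquad (Ef^2)^3\le(E|f|)^2\,Ef^4.\tag{4}$$
The first is hypercontractivity [16, Theorem 10.21]. The second is Hölder's inequality and holds under any distribution. In both examples we take $\beta=\delta/4$ in Lemma 1 and put $t=2\tau$.

### A. Uniform Models

**Proof of Theorem 1:** Let $\eta=\delta/10$ and $r=\lceil1/\eta\rceil$. These constants and $t$ are fixed before $C_0$. Note that $K^{-1/2}\le g\le\sqrt{2/C_0}$. Put
$$n=\left\lfloor\frac K{r(1+(1-3\eta)g)}\right\rfloor,\qquad \gamma=\frac K{rn}-1,\qquad \rho=\frac nK,\qquad q=\left\lfloor\frac MK\right\rfloor .$$
Then $\gamma=(1-3\eta+o(1))g$ and $\rho=1/(r(1+\gamma))$.

Let $p$ be uniform on $[0,1]^{r+q}$. Cut each of the first $r$ coordinates into $n$ equal intervals to form the slabs. Call the other coordinates $y^{(1)},\dots,y^{(q)}$. The pieces of $u$ are the $q$ boxes $u\cap\{y^{(a)}\le\rho\}$, each of volume $1/K$. Let $\Theta$ consist of $p$ and the uniform distributions on these boxes. It has $rnq+1\le M$ members, all bounded by $Kp$.

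Lemma 1 applies for large $K$. Since $N/n\ge C_0^2\log K$, a Chernoff bound shows that for large $C_0$, with high probability every slab has $|I_u|\le(1+\eta)N/n$. Condition on such values of the first $r$ coordinates and fix $u$. The $q$ patterns are then independent samples from the law $P$ of independent Bernoulli$(\rho)$ bits.

A Taylor expansion gives
$$KL\big(\mathrm{Ber}(1/r)\,\|\,\mathrm{Ber}(\rho)\big)=(1+O(\gamma))\frac{\gamma^2}{2(r-1)}.$$
Hence, for large $C_0$ and $K$,
$$KL(Q\|P)\le(1+O(g)+o(1))\frac{(1+\eta)(1-3\eta)^2}{1-\eta}\log M\le(1-2\eta)\log M .$$
Under $Q$, $\log(Q/P)$ is a sum of $|I_u|$ independent terms bounded by $\gamma$ in absolute value, so its variance is $O(\log M)$. By Chebyshev's inequality, $Q/P\le M^{1-\eta}$ outside a set of $Q$-probability $o(1)$.

Let $f$ have degree at most $t$, with $E_Qf=0$ and $E_Qf^2=1$. By Cauchy–Schwarz and (4),
$$Q(f\le0)\ge\tfrac14(E_Q|f|)^2\ge\tfrac14(9r)^{-t}.$$
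Consequently
$$P(f\le0)\ge\alpha:=\tfrac18(9r)^{-t}M^{\eta-1}.$$

We apply the $\varepsilon$-net theorem [17], [18]: for a class of VC dimension at most $V$, if $\alpha q\ge8$, then $q$ independent samples hit every member of probability at least $\alpha$, except with probability at most $2(2q+1)^V2^{-\alpha q/2}$. The VC dimension of the sets $\{f\le0\}$ is at most the dimension of the space of polynomials, so we may take $V=(N+1)^t\le K^{2t}$. Also $\log(2q+1)\le N\le K^2$, while $\alpha q$ is at least a constant times $K^{C_0\eta-1}$. For $C_0\ge(2t+5)/\eta$ and large $K$, the failure probability is at most $e^{-K}$. By Observation 4 and a union bound, all the families are $t$-fair with high probability.

The uniform density on a piece equals $K=(1+\gamma)rn$. Lemma 3 therefore gives
$$UB_D-LL(p)\ge\log(1+\gamma)\ge(1-3\eta-o(1))g-g^2.$$
For large $C_0$, Observation 2 gives $0\le MLE-LL(p)\le g^2$, and Observation 3 gives $UB-LL(p)\le(1+\delta)g$. Since $g\le\sqrt{2/C_0}$, these bounds and Observation 1 prove the theorem. ∎

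### B. Gaussian Models

To work in a fixed dimension we use periodic pieces, similar to the parallel pancakes of [19], [20]. We first build sharp edges from a small number of Gaussians.

**Lemma 4:** For large $K$ there is a positive linear combination $G$ of $O(\log^4K)$ functions $\exp(-(z-a)^2/2\sigma^2)$, with $|a|\le2K^{10}$ and $\sigma\ge K^{-11}$, such that for all real $z$,
$$\mathbf 1[0\le z\le K]\le G(z)\le\mathbf 1[z>-2K^{-10}]+K^{-10}.$$

**Proof:** Let $\lambda=\log K$ and $\psi(z)=\exp(-\lambda^2(z-1)^2/2)$. Put
$$F(z)=\int_{-10\lambda}^{10\lambda}\psi(ze^{-s})\,ds,\qquad Z=\int_{1/2}^2\psi(y)\frac{dy}y\ge\frac1{2\lambda}.$$
Outside $[1/2,2]$ we have $\psi\le e^{-\lambda^2/8}$. Thus $F(z)\le Z\,\mathbf 1[z>0]+20\lambda e^{-\lambda^2/8}$ everywhere, and $F\ge Z$ on $[2K^{-10},K^{10}/2]$.

For real $y$ and $|\theta|\le1/\lambda$,
$$\operatorname{Re}(ye^{\mathrm i\theta}-1)^2\ge-\frac{\sin^2\theta}{\cos2\theta}\ge-2\theta^2 .$$
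So for every real $z$, the entire function $s\mapsto\psi(ze^{-s})$ has modulus at most $e$ on the strip $|\operatorname{Im}s|\le1/\lambda$.

Split the range of integration into $O(\lambda^2)$ intervals of length at most $1/\lambda$, and let $k=\lceil\lambda^2\rceil$. By Cauchy's estimates, on each interval the integrand is within $2e\,4^{-k}$ of its Taylor polynomial of degree $2k-1$ at the midpoint. The $k$-point Gauss–Legendre rule has positive weights and integrates this polynomial exactly. Applying it on each interval gives a positive combination $\hat F$ of $O(\lambda^4)$ functions $\psi(ze^{-s})$, with $\varepsilon=\sup_z|\hat F-F|$ negligible. Each of these functions has center $e^s$ and width $e^s/\lambda$. Take $G(z)=\hat F(z+2K^{-10})/(Z-\varepsilon)$. ∎

**Proof of Theorem 2:** The bound on $MLE$ is Observation 2. For the other bound, let $r=2$, $\eta=\delta/4$, $d_0=4t+1+\lceil33t/\eta\rceil$, and
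$$n=\lfloor K^{1-\eta}\rfloor,\qquad \Omega=K^{\eta/2},\qquad \gamma=\tfrac12\,400^{-t}\sqrt{n/N},\qquad \rho=\frac1{2(1+\gamma)}.$$
Write $x=(x^{(1)},x^{(2)},y)$ with $y\in\mathbb R^{d-2}$. Cut each of the first two coordinates into $n$ intervals of equal probability to form the slabs. The pieces of $u$ are
$$S_{u,w}=\{x\in u:\langle w,y\rangle\bmod1\in[0,\rho]\},\qquad \Omega\log K\le|w|\le3\Omega\log K.$$
Under $p$, the Fourier series of the density of $\langle w,y\rangle\bmod1$ shows that it is uniform up to a negligible error. So each piece has probability $\rho/n$ up to a negligible error.

With high probability, (2) holds, every $|x_i|\le\log K$, and every $|I_u|\le2N/n$. Also, with high probability each $y_i$ is at distance at least $K^{-\eta/4}$ from the span of any $4t-1$ others. Indeed, that distance is the norm of a standard Gaussian of dimension at least $33t/\eta$. It is too small with probability at most $K^{-33t/4}$, and there are at most $N^{4t}\le K^{8t}$ choices. Fix data with all these properties.

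*Step 1: the families are fair.* Fix $u$. Draw $w\sim\mathcal N(w_0,\Omega^2I)$, where $|w_0|=2\Omega\log K$. For any $4t$ or fewer points, the joint law of the phases $\langle w,y_i\rangle\bmod1$ has, at each nonzero integer vector $k$, a Fourier coefficient of modulus at most
$$\exp\Big(-\Omega^2\Big|\sum_ik_iy_i\Big|^2\Big)\le\exp\big(-K^{\eta/2}\|k\|_\infty^2\big).$$
The sum over $k\ne0$ is negligible, and so is the probability that $|w|$ leaves the allowed range. Let $P'$ be the law of the pattern of $S_{u,w}$ given that $|w|$ is in range. Then on any $4t$ or fewer bits, $P'$ is within negligible total variation of the law $P$ of independent Bernoulli$(\rho)$ bits.

Suppose the family is not $t$-fair. Take $f$ from Observation 4, scaled so that $E_Qf^2=1$. In the basis of products of $\pm1$ variables, its coefficients have absolute sum at most $(N+1)^{t/2}$. Its first four moments under $P'$ and $P$ therefore differ by $o(1)$. Moreover,
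$$\chi^2(P\|Q)\le(1+\gamma^2)^{2N/n}-1\le400^{-2t},$$
so $|E_Pf^j-E_Qf^j|\le400^{-t}(E_Qf^{2j})^{1/2}$. Applying (4) to $f$ and to $f^2$ gives $E_Qf^4\le18^t$ and $E_Qf^8\le18^{4t}$. Hence, for large $K$,
$$E_{P'}f\le400^{-t}+o(1),\qquad E_{P'}f^2\ge\tfrac12,\qquad E_{P'}f^4\le2\cdot18^t.$$
Since $f>0$ under $P'$, this contradicts the second inequality of (4).

*Step 2: the pieces give Gaussian mixtures.* Fix $S=S_{u,w}$ and use the coordinates $z_1=x^{(\ell(u))}$ and $z_2=\langle w,y\rangle/|w|$. The part of $S$ with $|z_1|,|z_2|\le\log K$ contains all its data points. It is a disjoint union of $O(\Omega\log^2K)$ rectangles in $(z_1,z_2)$. For such a rectangle $R$, with endpoints $a_1,b_1$ and $a_2,b_2$, put
$$H_R=G(z_1-a_1)\,G(b_1-z_1)\,G(z_2-a_2)\,G(b_2-z_2).$$
By Lemma 4, $H_R\ge1$ on $R$ and $\int H_R\,p\le\int_Rp+O(K^{-10})$. So $p\sum_RH_R$ has integral at most $\rho/n+K^{-9}$. Its normalization $h$ satisfies
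$$h(x_i)\ge(1-4K^{-8})(1+\gamma)\,2n\,p(x_i)\qquad\text{for }x_i\in S.$$
Expanding the products shows that $h$ is a mixture of $O(\Omega\log^{18}K)$ Gaussians. This is fewer than $K/(2n)$ for large $K$.

*Step 3: rounding to the grid.* Each component of $h$ has inverse covariance $\Lambda=I+\sum_{j=1}^4\sigma_j^{-2}e_je_j^{\top}$ and mean $\Lambda^{-1}\sum_{j=1}^4\sigma_j^{-2}a'_je_j$, with unit vectors $e_j$ and $|a'_j|\le3K^{10}$. Thus $I\preceq\Lambda\preceq K^{23}I$, and the mean has norm at most $K^{33}$.

Round all entries to the grid, keeping $\Lambda$ symmetric. To keep the models of different slabs distinct, number the slabs $1,\dots,2n$. For slab $u$, round the first coordinate of each mean to the nearest $jK^{-100}$ with $j\equiv u\pmod{2n}$. The inverse covariance moves by $O(K^{-100})$ and the mean by $O(K^{-99})$. On $|x|\le\log K$, each log density therefore changes by
$$O(K^{66-100}+K^{23+33-99})=O(K^{-34}).$$

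Lemma 3 now applies with $\Gamma=(1-K^{-7})(1+\gamma)$. For large $K$ we have $\gamma\ge1/K$, and so
$$UB_D-LL(p)\ge\log\Gamma\ge\gamma/2\ge K^{-\delta}\sqrt{K/N}.\qquad∎$$

## VI. Discussion

The bound of Mezuman and Weiss ignores the number of components, so one might expect a relaxation that enforces it to be far tighter. We have shown that this can fail on correctly specified data. For models bounded by $K$ times the true density, their bound already has the worst-case accuracy of SoS relaxations of polynomially large degree, including the leading constant. A square-root obstruction also appears when a grid of Gaussians is fitted to samples from one Gaussian. A gap that survives a much stronger relaxation therefore need not mean that further restarts of EM would help.

Our results have limits. They concern SoS proofs in the variables of (1), and do not rule out every polynomial-time certificate. They require $K$ to grow and $N\le K^{2-\delta}$, which is consistent with the tightness proved in [1] for a fixed set of models as $N\to\infty$. Beyond $K^2$ points, pairs of slabs share many samples and (2) fails. Theorem 2 uses very thin Gaussians and a large constant dimension, and we do not claim a matching upper bound for its grid. We leave open whether the square-root rate persists for larger samples, and whether it occurs for Gaussians in the plane.

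## References

[1] E. Mezuman and Y. Weiss. A tight convex upper bound on the likelihood of a finite mixture. arXiv:1608.05275, 2016.

[2] D. Helmbold, R. Schapire, Y. Singer and M. Warmuth. A comparison of new and old algorithms for a mixture estimation problem. COLT, 1995.

[3] D. Lashkari and P. Golland. Convex clustering with exemplar-based models. NIPS, 2007.

[4] J. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 2001.

[5] P. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Math. Program.*, 2003.

[6] C. Tosh and S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *JMLR*, 2018.

[7] A. Dalalyan and M. Sebbar. Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009, 2017.

[8] I. Diakonikolas, S. Karmalkar, S. Pang and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.

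[9] Y. Ding, D. Kunisky, A. Wein and A. Bandeira. The average-case time complexity of certifying the restricted isometry property. arXiv:2005.11270, 2020.

[10] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.

[11] S. Benabbas, K. Georgiou, A. Magen and M. Tulsiani. SDP gaps from pairwise independence. *Theory of Computing*, 2012.

[12] B. Barak, S. O. Chan and P. Kothari. Sum of squares lower bounds from pairwise independence. STOC, 2015.

[13] P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. arXiv:1701.04521, 2017.

[14] E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic*, 1993.

[15] P. Austrin and J. Håstad. Randomly supported independence and resistance. *SIAM J. Comput.*, 2011.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

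[17] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[19] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[20] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021.
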